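# The Optimal Distortion of the Hyperbolic Diffusion Distance on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolic diffusion distance (HDD) turns a diffusion operator into a metric intended to recover an underlying tree. We ask how accurate the recovery can be when the diffusion on the tree is chosen optimally. For every scaling parameter $0<\alpha\le\frac12$, we show that the optimal distortion on $n$-vertex trees is $\Theta(\sqrt{\log n/\log\log n})$ in the worst case. The lower bound applies to all nearest-neighbor diffusions, and an explicit construction attains it. For the snowflake $d^{2\alpha}$ of the tree metric, we find a threshold at $\alpha=\frac14$. Below it, every unweighted tree can be recovered with a distortion depending only on $\alpha$. Above it, no choice of diffusion keeps the distortion bounded on binary trees.

## 1 Introduction

A representation of hierarchical data is commonly judged by how well it preserves tree distances. For unconstrained embeddings, the answer is known. After rescaling, finite trees embed in the hyperbolic plane with distortion arbitrarily close to 1 (Sarkar, 2011). In Euclidean space, the worst-case distortion of $n$-vertex trees is $\Theta(\sqrt{\log\log n})$ (Bourgain, 1986; Matoušek, 1999).

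Lin et al. (2023) introduced an embedding generated by a diffusion. It places the square roots of propagated densities in a product of hyperbolic spaces, and the resulting metric is the hyperbolic diffusion distance (HDD). Building on Leeb & Coifman (2016), their main theorem states that, under heat kernel estimates, HDD is equivalent to $d^{2\alpha}$ for $0<\alpha<\frac12$, where $d$ is the tree metric. Their experiments, and the subsequent tree decoding method of Lin et al. (2025), use $\alpha=\frac12$ to approximate $d$ itself.

The constants in this equivalence come from the assumed kernel estimates and may depend on the tree. Since any two metrics on a finite set are equivalent, their size determines the quality of the recovery. Poor constants could be caused by a poor diffusion operator, or by the form of HDD itself. In this paper, we separate the two by optimizing over all diffusions along the edges of the tree.

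We make three contributions. First, we prove a lower bound that no choice of rates can avoid. Second, we construct a diffusion that matches it on trees with arbitrary edge lengths, so the optimal worst-case distortion is $\Theta(\sqrt{\log n/\log\log n})$. In comparison, the graph Laplacian has distortion $\Omega(\log n)$ on binary trees. Third, we show that the equivalence with $d^{2\alpha}$ can be made uniform over unweighted trees when $\alpha<\frac14$, and cannot when $\alpha>\frac14$.

## 2 Background

**Diffusions on Trees.** Let $\mathcal T$ be a finite tree with positive edge lengths and shortest path metric $d$. We call it *unweighted* if all lengths are 1. The unweighted complete binary tree of depth $h$ is denoted by $B_h$. In a rooted tree, $o$ is the root and $\mathcal T_v$ consists of $v$ and its descendants.

A *diffusion* on $\mathcal T$ is a continuous-time Markov chain on the vertices whose generator $Q$ has positive rates in both directions along every edge, and no other jumps. Equivalently, $-Q$ is a graph Laplacian with arbitrary positive edge conductances and vertex masses. Every diffusion is reversible. We write $p_t^x=e^{tQ}(x,\cdot)$ for the density propagated from $x$.

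**Hyperbolic Diffusion Distance.** Let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance, and let $H_t(x,y)=H(p_t^x,p_t^y)$. The HDD of the operator $\mathbf P=e^Q$ is

$$d_{\rm HDD}(x,y)=\sum_{k\ge0}2\sinh^{-1}\!\big(2^{1-k\alpha}H_{2^{-k}}(x,y)\big).\tag{1}$$

We keep all scales, as in the analysis of Lin et al. (2023), and discuss truncation in Section 5.

## 3 Problem Formulation

The distortion between two metrics on the same set is

$$\operatorname{dist}(\rho,\rho')=\max_{x\ne y}\frac{\rho(x,y)}{\rho'(x,y)}\cdot\max_{x\ne y}\frac{\rho'(x,y)}{\rho(x,y)}.$$

For $0<s\le1$, our goal is to estimate

$$c_{\alpha,s}(\mathcal T)=\inf_Q\ \operatorname{dist}(d_{\rm HDD},d^s),$$

where $Q$ ranges over all diffusions on $\mathcal T$. The cases of interest are $s=1$ and $s=2\alpha$.

Throughout, $0<\alpha\le\frac12$ is fixed. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$.

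## 4 Trap Diffusion

For graph embedding, Lin et al. (2023) take $Q=-\mathbf L$, where $\mathbf L$ is the graph Laplacian. On binary trees, this choice is no better, up to a constant, than declaring all vertices equidistant.

**Proposition 1.** *On $B_h$, for every $\tau>0$, the HDD of $Q=-\tau\mathbf L$ satisfies $\operatorname{dist}(d_{\rm HDD},d^s)\gtrsim h^s$.*

The proof is in Appendix B. To do better, we cut the tree into paths and place one slow vertex, called a trap, at the end of each path. A vertex is then encoded by the probabilities with which it falls into the traps.

First, we define the paths. Root $\mathcal T$ anywhere. To start a *segment* at $x_1\neq o$, let $x_0$ be the parent of $x_1$ and put $a=\max\{d(x_0,w):w\in\mathcal T_{x_1}\}$. While $d(x_0,x_j)<a/2$, call a child of $x_j$ *eligible* if its subtree contains a vertex at distance at least $a/2$ from $x_0$. Let $x_{j+1}$ be an eligible child with the most descendants.

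The resulting segment $\{x_1,\dots,x_k\}$ has *base* $x_0$, *trap* $x_k$, *reach* $a$, and *length* $L=d(x_0,x_k)\in[a/2,a]$. We start a segment at every child of $o$, and then at every unassigned child of an assigned vertex.

Next, each segment receives a *scale* $A\in\{2^j:j\in\mathbb Z\}$ and *capture probabilities* $0=u_0<u_1<\dots<u_k=1$. With $c_j=1/(u_j-u_{j-1})$ and $\varepsilon>0$, we set

$$\begin{aligned}&Q(x_j,x_{j-1})=c_j/\varepsilon,\qquad Q(x_j,x_{j+1})=c_{j+1}/\varepsilon\qquad(1\le j<k),\\&Q(x_k,x_{k-1})=c_kA^{-1/\alpha},\qquad Q(x_0,x_1)=\varepsilon.\end{aligned}\tag{2}$$

To describe the limit $\varepsilon\to0$, call the segments met by the geodesic from $x$ to $o$ the *route* of $x$, and number them upward. Let $a_i$ and $A_i$ be the reach and scale of the $i$-th one. Let $q_i$ be the capture probability of the vertex at which the geodesic enters it, and let $\ell_i$ be the distance from that vertex to the base.

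Take independent variables $\xi_i$ that are exponential with mean $A_i^{1/\alpha}$ with probability $q_i$, and zero otherwise. Put $S_i=\xi_1+\dots+\xi_i$. At time $t$, the *trap process* from $x$ is at the trap of the first segment with $S_i>t$, or at $o$ if there is none. Lemma D.1 shows that this is the limit of (2).

Finally, we choose the parameters so that no scale is overused along any route. Define

$$\operatorname{load}_x(A)=\sum_{i:A_i=A}q_i,\qquad \operatorname{count}_x(A)=\#\{i:A_i=A\}.$$

---

**Algorithm 1: Trap Diffusion**

**Input:** A rooted tree with at most $n$ vertices, where $n\ge16$, and the parameter $\alpha$.

Set $M=\max\{1,\lfloor\frac18\log_2\log_2n\rfloor\}$ and $\kappa=\log_2n+M+1$. For each segment, proceeding from the root downward:

1. Among the $M$ powers of two in $(2^{-M}a,a]$, choose $A$ to minimize
$$\tfrac18\operatorname{load}_{x_0}(A)+\tfrac M\kappa\operatorname{count}_{x_0}(A).$$
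2. Let $\mu_t$ and $\nu_t$ be the laws of the trap processes from $x_k$ and $x_0$, which are now determined. Put
$$\Lambda(u)=\int_0^\infty t^{\alpha-1}\int_0^u\Big\|\partial_w\sqrt{w\mu_t+(1-w)\nu_t}\Big\|_2\,dw\,dt.$$
3. Define $u_j$ by $\Lambda(u_j)=g(d(x_0,x_j))$, where
$$g(\ell)=\frac12\min\Big\{\ell,\frac{A^2}a\Big\}+\frac{A\ell}{2a}+\beta\Big(\frac{2\ell}L-1\Big)_+$$
and $\beta$ is chosen so that $g(L)=\Lambda(1)$.

**Output:** The generator $\tau Q$, with $Q$ as in (2), where $\tau$ is taken large and then $\varepsilon$ small.

---

## 5 Theoretical Justification

Our main result determines how well HDD can recover the tree metric.

**Theorem 1.** *For $0<\alpha\le\frac12$ and $n\ge16$,*

$$\sup_{|\mathcal T|\le n}c_{\alpha,1}(\mathcal T)\asymp\sqrt{\frac{\log n}{\log\log n}}.$$

*Algorithm 1 attains the upper bound for arbitrary edge lengths. The lower bound holds on complete binary trees.*

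For snowflakes, the answer changes at $\alpha=\frac14$.

**Theorem 2.** *Every unweighted tree $\mathcal T$ of diameter $\Delta\ge1$ satisfies*

$$c_{\alpha,2\alpha}(\mathcal T)\lesssim\begin{cases}1,&0<\alpha<\frac14,\\ \log(2\Delta),&\alpha=\frac14,\\ \Delta^{2\alpha-1/2},&\frac14<\alpha\le\frac12.\end{cases}$$

*Conversely, $c_{\alpha,s}(B_h)\gtrsim h^{s-1/2}/\sqrt{\log h}$ for all $0<\alpha\le\frac12$, $0<s\le 1$ and $h\ge2$.*

Thus every snowflake exponent below $\frac12$ can be achieved uniformly, and no exponent above $\frac12$ can. Both lower bounds follow immediately from the next statement.

**Proposition 2.** *For every diffusion on $B_h$, $h\ge2$, there are leaves $x,y$ with $d(x,y)\ge h/2$ and*

$$d_{\rm HDD}(x,y)\lesssim\sqrt{h\log h}\ \max_{v\sim w}d_{\rm HDD}(v,w).$$

The intuition is as follows. Since the tree branches, a diffusion cannot return often to a typical subtree. The delays at successive edges then add in probability, so at each scale they add in Hellinger distance only as a square root. Only $O(\log h)$ scales matter, which gives $\sqrt{h\log h}$. Algorithm 1 attains this rate by spreading the delays evenly over the scales. The proofs are in Appendices C–E.

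We add three remarks. First, the threshold $\frac14$ is caused by the square root in the embedding. If $H_t(x,y)$ is replaced by $\|p_t^x-p_t^y\|_1$, as in Leeb & Coifman (2016), then Appendix E gives a uniform equivalence with $d^{2\alpha}$ on unweighted trees for all $\alpha<\frac12$.

Second, the upper bounds persist when (1) is truncated at a sufficiently large $K$. The lower bounds persist whenever the finest scale resolves some edge, in the sense that $H_{2^{-K}}(v,w)\ge1$. Indeed, the omitted terms total $O(2^{-K\alpha})$, which is then at most a constant times the truncated distance between $v$ and $w$.

Third, several ingredients have predecessors. Decompositions into descending paths are standard in tree embeddings (Matoušek, 1999; Lee et al., 2009). Splitting a hitting time into independent edge crossing times is standard in the study of mixing on trees (Basu et al., 2017). The closest result to the upper bound in Theorem 2 is due to Martini et al. (2023, Theorem 1.5). They prove uniform displacement and $\ell_1$ gradient estimates for flow Laplacians, which are defined on infinite trees without leaves. Lemma E.2 is a counterpart for finite trees, with a different proof. The passage from such estimates to a snowflake follows Leeb & Coifman (2016).

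## 6 Conclusion

We determined the best worst-case distortion with which HDD can recover tree metrics, and located the threshold for uniform recovery of their snowflakes. Our constructions use the tree as an input, and our lower bounds concern diffusions along its edges. We do not determine whether the distortion in Theorem 2 stays bounded at $\alpha=\frac14$. For $\frac14<\alpha<\frac12$, the two bounds of that theorem on $B_h$ differ by a factor of $\sqrt{\log h}$.

## A Additional Background

### A.1 Hellinger Distance

We use the standard inequalities

$$\tfrac12\|\mu-\nu\|_1\le H(\mu,\nu)\le\|\mu-\nu\|_1^{1/2},\qquad H(\mu,\nu)^2\le \operatorname{KL}(\mu\|\nu).$$

Markov kernels contract these quantities. In particular, $H_t$ is non-increasing in $t$, and $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le H(\mu,\nu)$ for every set $E$.

Suppose that, from a random time $S$ onward, a process runs as an independent copy of the chain from $y$. By joint convexity of $H^2$, its law $\rho_t$ satisfies

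$$H(\rho_t,p_t^y)^2\le2\,\mathbb P(S>t/4)+\mathbb E\big[H(p^y_{t-S},p^y_t)^2;\,S\le t/4\big].\tag{3}$$

The same inequality holds with the $\ell_1$ distance in place of $H^2$.

Define

$$D_\tau(x,y)=\int_0^\tau t^{\alpha-1}H_t(x,y)\,dt.$$

**Lemma A.1.** *If $D_\tau$ is computed from $Q$, then the HDD of $\tau Q$ lies between $2\tau^{-\alpha}D_\tau$ and $8\tau^{-\alpha}D_\tau$.*

*Proof.* By scaling, take $\tau=1$. Let $\Sigma=\sum_{k\ge0}2^{-k\alpha}H_{2^{-k}}$. Since $z/2\le\sinh^{-1}z\le z$ on $[0,2\sqrt2]$, we have $2\Sigma\le d_{\rm HDD}\le4\Sigma$. Monotonicity of $H_t$ on dyadic intervals gives $D_1\le\Sigma\le2D_1$. ∎

We therefore work with $D_\tau$. If the densities $p_t^x$ of a family of diffusions converge for every $t>0$, then $D_\tau$ converges for every finite $\tau$. Also, $D_\tau\uparrow D_\infty$. Hence, in proving upper bounds, we may use limits of diffusions and take $\tau=\infty$.

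**Lemma A.2.** *For probability vectors $p,p'$, the curve $w\mapsto\sqrt{(1-w)p+wp'}$, $0\le w\le1$, has Euclidean length between $H(p,p')$ and $2H(p,p')$.*

*Proof.* The lower bound is the distance between the endpoints. With $m=\min\{w,1-w\}$, we have $(1-w)p+wp'\ge\frac m2(\sqrt p+\sqrt{p'})^2$ coordinatewise. The speed of the curve is therefore at most $H(p,p')/\sqrt{2m}$, and $\int_0^1(2m)^{-1/2}dw=2$. ∎

### A.2 Resolvents

Let $G_\lambda=(\lambda-Q)^{-1}$, and let $\|\cdot\|$ denote the maximal absolute row sum of a matrix. The following is the usual estimate for analytic semigroups.

**Lemma A.3.** *Let $0<\theta\le\frac12$. Suppose that $\|G_\lambda\|\le R/|\lambda|$ for all $\lambda\ne0$ with $|\arg\lambda|\le\frac\pi2+\theta$. Then $\|e^{wQ}\|\lesssim R/\theta$ whenever $t>0$ and $w\in\mathbb C$ satisfy $|w-t|\le\theta t/4$.*

*Proof.* Write $e^{wQ}=\frac1{2\pi i}\int e^{w\lambda}G_\lambda\,d\lambda$. The contour consists of the rays $\arg\lambda=\pm(\frac\pi2+\theta)$, $|\lambda|\ge1/|w|$, joined through the right half-plane by an arc of radius $1/|w|$. On the contour, $\|G_\lambda\|\le R|w|$. On the arc, $|e^{w\lambda}|\le e$. On the rays, $|e^{w\lambda}|\le e^{-|w\lambda|\sin(\theta/2)}$, because $|\arg w|\le\theta/2$. Integrating gives the bound. ∎

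## B Proof of Proposition 1

Take $Q=-\mathbf L$, and let $\sigma$ be the hitting time of the root. The depth process killed at 0 has a positive principal eigenfunction $(\phi_1,\dots,\phi_h)$, with eigenvalue $-\lambda<0$. Set $\phi_0=0$, $\delta_j=\phi_j-\phi_{j-1}$ and $\delta_{h+1}=0$.

The eigenvalue equation reads $\delta_j=2\delta_{j+1}+\lambda\phi_j$. Thus $0\le\delta_{j+1}\le\delta_j/2$, and $\phi_1\le\phi_j\le2\phi_1$. It follows that

$$\tfrac12e^{-\lambda t}\le\mathbb P_x(\sigma>t)\le2e^{-\lambda t}\qquad(x\ne o).$$

For the children $v,v'$ of the root, symmetry gives $\frac12\|p_t^v-p_t^{v'}\|_1=\mathbb P_v(\sigma>t)$.

For arbitrary $x,y$, run the two chains independently until their depths agree, and keep the depths equal afterward. Both are at $o$ when the initially deeper one hits $o$, so $\frac12\|p_t^x-p_t^y\|_1\le2e^{-\lambda t}$. Therefore

$$H_t(x,y)\le2e^{-\lambda t/2}\le4H_{t/2}(v,v').$$

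This gives $D_\tau(x,y)\le4\cdot2^\alpha D_\tau(v,v')$. Taking $d(x,y)=2h$ and applying Lemma A.1 completes the proof. ∎

## C Lower Bound for Arbitrary Diffusions – Proof of Proposition 2

### C.1 Dimension of a Diffusion Trajectory

Two leaves might remain distinguishable after reaching a common ancestor, because their arrival times have different laws. The next lemma limits the information that arrival times can carry.

**Lemma C.1.** *For every diffusion on $B_h$, vertex $z$, time $t>0$ and $0<\eta<1$, there is a linear space $V_t$ of dimension $O(\sqrt h\log(2h/\eta))$ such that each $p_u^z$ with $t/2\le u\le t$ is within $\ell_1$ distance $\eta$ of $V_t$.*

*Proof.* For adjacent $v,w$, let $F_\lambda(v,w)$ be the Laplace transform of the hitting time of $w$ from $v$. If $x=y_0,\dots,y_k=y$ is a geodesic, the strong Markov property gives

$$G_\lambda(x,y)=F_\lambda(y_0,y_1)\cdots F_\lambda(y_{k-1},y_k)\,G_\lambda(y,y)\qquad(\lambda>0).\tag{4}$$

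Here $F_\lambda(v,w)$ is $Q(v,w)$ times the $(v,v)$ entry of the resolvent of the chain killed at $w$. By reversibility and the spectral theorem, every factor in (4) therefore has the form $\sum_j b_j/(a_j+\lambda)$ with $a_j,b_j\ge0$. In particular, (4) extends to $\mathbb C\setminus(-\infty,0]$.

Let $\theta=1/(2\sqrt{2h+1})$, $|\arg\lambda|\le\frac\pi2+\theta$, and $r=|\lambda|$. For $a\ge0$,

$$|a+\lambda|^2\ge(a-\theta r)^2+(1-\theta^2)r^2.$$

Applying Cauchy–Schwarz to $a+\theta r=(a-\theta r)+2\theta r$ yields

$$a+\theta r\le\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^{1/2}|a+\lambda|\le e^{3\theta^2}|a+\lambda|.$$

Thus each factor in (4) has modulus at most $e^{3\theta^2}$ times its value at $\theta r$. There are at most $2h+1$ factors, so

$$\|G_\lambda\|\le e^{3/4}\|G_{\theta r}\|=\frac{e^{3/4}}{\theta r}.$$

By Lemma A.3, $\|e^{wQ}\|\lesssim h$ within distance $\theta t/8$ of $[t/2,t]$. Cover this interval by $O(\sqrt h)$ intervals of radius $\theta t/16$ centered in it. On each, Cauchy's estimate shows that the first $N$ Taylor terms of $u\mapsto p_u^z$ have error $O(h2^{-N})$. Choose $N=O(\log(2h/\eta))$ so that this error is at most $\eta$, and let $V_t$ be the span of all these Taylor coefficients. ∎

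### C.2 Two Distant Leaves with Similar Densities

*Proof of Proposition 2.* For bounded $h$, the claim follows from the triangle inequality, so assume $h$ is large. Replacing $(Q,\tau)$ by $(Q/c,c\tau)$ multiplies $D_\tau$ by $c^\alpha$. By Lemma A.1, we may therefore assume $\max_{v\sim w}D_\tau(v,w)=1$ and look for distant leaves with $D_\tau(x,y)\lesssim\sqrt{h\log h}$. Monotonicity of $H_t$ gives, for every edge,

$$t^\alpha H_t(v,w)\le1\quad(t\le\tau),\qquad\text{and hence}\qquad\int_0^\tau t^{2\alpha-1}H_t(v,w)^2dt\le1.\tag{5}$$

**Step 1: Only $O(\log h)$ scales matter.** Set

$$t_0=(128h)^{1/(2\alpha)},\qquad t_1=(4h)^{1/\alpha},\qquad t_2=\min\{\tau,t_1^2\}.$$

If $\tau>t_1^2$, then (5) gives $H_{t_1}(x,y)\le\frac12$ for all $x,y$. Submultiplicativity of the maximal total variation distance then gives $H_t\le2\cdot2^{-t/(2t_1)}$. Thus times above $t_2$ contribute $O(1)$ to $D_\tau$. Times below $t_0$ contribute $O(\sqrt h)$. With $\mathcal G=\{2^jt_0:j\ge0\}\cap(0,t_2]$, we obtain

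$$D_\tau(x,y)\lesssim\sqrt h+\sum_{t\in\mathcal G}t^\alpha H_t(x,y),\qquad|\mathcal G|\lesssim\log h.\tag{6}$$

**Step 2: Typical subtrees are left quickly.** Let $o=v_0,v_1,\dots,v_h$ be a uniformly random path to a leaf, and define

$$b_i^2=\mathbb E\int_0^{t_2}t^{2\alpha-1}p_t^{v_i}(\mathcal T_{v_i})\,dt.$$

We have

$$\sqrt{p_t^{v_i}(\mathcal T_{v_i})}\le H_t(v_{i-1},v_i)+\sqrt{p_t^{v_{i-1}}(\mathcal T_{v_i})}.$$

Given $v_{i-1}$, the mean of $p_t^{v_{i-1}}(\mathcal T_{v_i})$ is at most $\frac12p_t^{v_{i-1}}(\mathcal T_{v_{i-1}})$. Minkowski's inequality and (5) imply $b_i\le1+b_{i-1}/\sqrt2$. Since $b_0\lesssim h^2$ and $h$ is large, $b_i\le4$ for all $i>m:=\lfloor h/3\rfloor$.

Let $\sigma_v$ be the time needed to reach the parent of $v$ from $v$, and let $\omega(v)=\mathbb E\min\{\sigma_v,t_2\}^{2\alpha}$. Since $\mathbb P(\sigma_v>t)\le p_t^v(\mathcal T_v)$, the mean of $\omega(v_i)$ is at most $2\alpha b_i^2\le16$ for $i>m$.

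Call a leaf *good* if $\sum_{i>m}\omega(v_i)\le32h$ along its path. At least half of the leaves are good, so the same holds below some vertex $z$ of depth $m$. At least $2^{m-1}$ of the depth-$2m$ descendants of $z$ then have a good leaf below them. Choosing one such leaf for each gives a set $\mathcal L$ of at least $2^{m-1}$ good leaves with pairwise distances at least $h/2$.

**Step 3: Mass that has not yet reached $z$.** For $x\in\mathcal L$, the hitting time $S_x$ of $z$ is the sum of the independent times $\sigma_{v_i}$, $i>m$, along its path. For $t\in\mathcal G$,

$$\sum_{i>m}\mathbb E\min\{\sigma_{v_i},t\}\le32h\,t^{1-2\alpha}\le t/4.$$

If $S_x>t/2$, then $\sum_{i>m}\min\{\sigma_{v_i},t\}>t/2$. Chebyshev's inequality gives

$$\mathbb P(S_x>t/2)\le16t^{-2}\sum_{i>m}\mathbb E\min\{\sigma_{v_i},t\}^2.$$

Summing geometric series shows that $\sum_{t\in\mathcal G}t^{2\alpha-2}\min\{\sigma,t\}^2\lesssim\min\{\sigma,t_2\}^{2\alpha}$ for every $\sigma\geq0$. Hence $\sum_{t\in\mathcal G}t^{2\alpha}\mathbb P(S_x>t/2)\lesssim h$. By Cauchy–Schwarz,

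$$\sum_{t\in\mathcal G}t^\alpha\,\mathbb P(S_x>t/2)^{1/2}\lesssim\sqrt{h\log h}.\tag{7}$$

**Step 4: Mass that has reached $z$.** Let $f_t^x=\mathbb E[p^z_{t-S_x};S_x\le t/2]$. The strong Markov property gives $\|p_t^x-f_t^x\|_1=\mathbb P(S_x>t/2)$.

Apply Lemma C.1 with $\eta=h^{-4}$. By convexity, $f_t^x$ is within $\eta$ of the $\ell_1$ ball of radius 2 in $V_t$. This ball has an $\eta$-net of size at most $(5/\eta)^{\dim V_t}$. For each $x\in\mathcal L$ and $t\in\mathcal G$, record a net point within $2\eta$ of $f_t^x$.

A leaf has at most $\exp(O(\sqrt h\log^3h))$ possible records, which is fewer than $|\mathcal L|$. Thus two distinct leaves $x,y\in\mathcal L$ have the same record. For them,

$$H_t(x,y)^2\le\|p_t^x-p_t^y\|_1\le4\eta+\mathbb P(S_x>t/2)+\mathbb P(S_y>t/2)\qquad(t\in\mathcal G).$$

Since $\sum_{t\in\mathcal G}t^\alpha\lesssim h^2$, inserting this and (7) into (6) gives $D_\tau(x,y)\lesssim\sqrt{h\log h}$. ∎

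## D Analysis of the Trap Diffusion – Proof of Theorem 1

### D.1 Segments and the Limit Process

**Lemma D.1.** *As $\varepsilon\to0$, the densities of the diffusion (2) converge to those of the trap process for every $t>0$.*

*Proof.* The probability that a jump from a base into its segment occurs before time $t$ is at most $n\varepsilon t$, so these jumps may be discarded.

Within a segment, $u_j$ is harmonic for $0<j<k$. It is therefore the probability of reaching $x_k$ before $x_0$ from $x_j$. Each jump out of $x_k$ leads to $x_0$ before a return to $x_k$ with probability $1-u_{k-1}=1/c_k$. Once the trap is reached, the total time spent there is thus exponential with mean $A^{1/\alpha}$.

Different segments contribute independently. The total time spent outside the traps and the root is $\varepsilon$ times a finite random variable whose law does not depend on $\varepsilon$. Since the trap process almost surely does not jump at time $t$, the claim follows. ∎

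In the rest of this appendix, $p_t^x$, $H_t$ and $D=D_\infty$ refer to the trap process.

**Lemma D.2.** *Along every route, the reaches increase and $\ell_1+\dots+\ell_i\le a_i$. For every $a>0$, at most $\kappa$ of the reaches lie in $[a,2^Ma)$.*

*Proof.* The first two assertions follow from the definition of reach. For the last, let $w$ be the first vertex of segment $i$. It is a child of some vertex $x_j$ of segment $i+1$.

If $x_j$ is the trap, or if $w$ was not eligible, then $a_i\le a_{i+1}/2$. Otherwise $|\mathcal T_w|\le|\mathcal T_{x_{j+1}}|$, so $|\mathcal T_w|\le|\mathcal T_{x_1}|/2$. Among consecutive segments with reaches in $[a,2^Ma)$, the first alternative occurs at most $M$ times and the second at most $\log_2n$ times. ∎

### D.2 The Cost of a Delay

For a random variable $S\ge0$, put

$$J(S)=\int_0^\infty t^{\alpha-1}\,\mathbb P(S>t)^{1/2}dt.$$

**Lemma D.3.** *Suppose that $\operatorname{load}_y(A)\le17$ for all $A$. Let $\rho_t$ be the law of a process that, from time $S$ onward, runs as an independent copy of the trap process from $y$. Then*

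$$\int_0^\infty t^{\alpha-1}H(\rho_t,p_t^y)\,dt\lesssim J(S).$$

*Proof.* We first show that

$$H(p^y_{t-\delta t},p^y_t)^2\lesssim\delta^2\log(1/\delta)\lesssim\delta^{3/2}\qquad(0<\delta\le\tfrac14).\tag{8}$$

Call a segment on the route of $y$ *slow* if $A_i^{1/\alpha}\ge\delta^2t$, and *fast* otherwise. Split $S_i=S_i'+S_i''$ into the contributions of slow and fast segments. Let $S''$ be the total contribution of all fast segments. The load bound gives $\mathbb ES''\lesssim\delta^2t$, so $\mathbb P(S''>t/2)\lesssim\delta^2$.

The process $Z_v=\min\{i:S_i'>v\}$, with $\min\emptyset=\infty$, is a Markov chain. It determines all the $S_i'$ and is independent of the $S_i''$. Multiply its rates by $\gamma=1-2\delta$ during $[0,t/2]$. This replaces $S_i'$ by $\psi(S_i')$, where

$$\psi(v)=\begin{cases}v/\gamma,&v\le t/2-\delta t,\\ v+\delta t,&v\ge t/2-\delta t.\end{cases}$$

Let $\tilde p$ be the law of the position at time $t$ computed from the modified sums $\psi(S_i')+S_i''$. On the event $S''\le t/2$, we have $\psi(S_i')+S_i''>t$ exactly when $S_i>t-\delta t$. Hence

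$$H(\tilde p,p^y_{t-\delta t})^2\le\|\tilde p-p^y_{t-\delta t}\|_1\lesssim\delta^2.$$

Let $N$ be the number of jumps of $Z$ in $[0,t/2]$, and let $r(\cdot)$ be its jump rate. The log-likelihood ratio of the original chain to the slowed one is

$$-N\log\gamma-(1-\gamma)\int_0^{t/2}r(Z_v)\,dv.$$

The integral has mean $\mathbb EN$. By data processing,

$$H(p_t^y,\tilde p)^2\le(\gamma-1-\log\gamma)\,\mathbb EN\le4\delta^2\sum_{i\text{ slow}}q_i\min\{1,tA_i^{-1/\alpha}\}\lesssim\delta^2\log(1/\delta).$$

The last step uses the load bound again. The triangle inequality proves (8).

Combining (3) and (8) gives

$$H(\rho_t,p_t^y)^2\lesssim\mathbb E\min\{1,S/t\}^{3/2}\le\sum_{k\ge0}2^{-3k/2}\,\mathbb P(S>2^{-k-1}t).$$

Take square roots term by term and integrate. The result is at most a constant times $\sum_{k\ge0}2^{-3k/4}2^{(k+1)\alpha}J(S)\lesssim J(S)$. ∎

### D.3 Properties of the Parameters

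**Lemma D.4.** *Algorithm 1 is well defined, and has the following properties.*

(i) *For all $x$ and $A$, $\operatorname{load}_x(A)\le17$ and $\operatorname{count}_x(A)\le2\kappa/M+1$.*

(ii) *Along every route, $q_i\le4\ell_i/a_i$ and $A_i\sqrt{q_i}\gtrsim\min\{\ell_i,4^{-M}a_i\}$.*

(iii) *In every segment, for $0\le j,j'\le k$,*

$$2^{-M}d(x_j,x_{j'})\lesssim D(x_j,x_{j'})\lesssim d(x_j,x_{j'}).$$

*Proof.* We use induction from the root. Consider a new segment with reach $a$ and base $x_0$.

A segment on the route of $x_0$ whose scale is among the $M$ candidates has reach in $[a,2^Ma)$. By Lemma D.2, the counts of the candidates therefore total at most $\kappa$. By (ii) and Lemma D.2, for every $b>0$,

$$\sum_{i:\,b\le a_i<2b}q_i\le\frac4b\sum_{i:\,a_i<2b}\ell_i\le8.$$

So the loads of the candidates total at most $8M$. The minimum in Step 1 is thus at most 2, and the chosen scale has load at most 16 and count at most $2\kappa/M$. The new segment adds at most 1 to each, which proves (i).

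The mixture $u\mu_t+(1-u)\nu_t$ is the law of the process from $x_0$ after a delay $S$ spent at the new trap. Here $\mathbb P(S>t)=u\exp(-tA^{-1/\alpha})$, so

$$J(S)=C_\alpha A\sqrt u,\qquad C_\alpha=\int_0^\infty t^{\alpha-1}e^{-t/2}dt\ge1.$$

Since $\nu_t$ gives no mass to the new trap, its Hellinger distance from the mixture is at least $\mathbb P(S>t)^{1/2}$. Lemmas A.2 and D.3 now give

$$A\sqrt u\le\Lambda(u)\lesssim A\sqrt u.\tag{9}$$

The upper constant uses only the load bound 17, so it does not grow during the induction.

The function $\Lambda$ is finite and continuous. It is strictly increasing because $\mu_t\ne\nu_t$. The first two terms of $g(L)$ total at most $A$, so (9) gives $0\le\beta\lesssim A$. Consequently, the slopes of $g$ lie between $A/(2a)>2^{-M-1}$ and $1+2\beta/L\lesssim1$. Step 3 thus defines $0=u_0<\dots<u_k=1$.

Let $\ell=d(x_0,x_j)$. If $\ell\le L/2$, then $g(\ell)\le A\sqrt{\ell/a}$, and (9) gives $u_j\le\ell/a$. Otherwise $\ell>a/4$, and $u_j\le1\le4\ell/a$. Also,

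$$A\sqrt{u_j}\gtrsim g(\ell)\ge\tfrac12\min\{\ell,4^{-M}a\}.$$

This proves (ii).

Finally, $p_t^{x_j}=u_j\mu_t+(1-u_j)\nu_t$. Lemma A.2 gives

$$D(x_j,x_{j'})\le|\Lambda(u_j)-\Lambda(u_{j'})|\le2D(x_j,x_{j'}),$$

and the bounds on the slopes of $g$ prove (iii). ∎

### D.4 Recovery of the Tree Metric

Put $\Gamma=\sqrt{\kappa/M}\asymp\sqrt{\log n/\log\log n}$. Note that $4^M\le4(\log_2n)^{1/4}\lesssim\Gamma$.

**Lemma D.5.** *Along every route, $J(S_r)\gtrsim(\ell_1+\dots+\ell_r)/\Gamma$ for every $r$.*

*Proof.* Fix a scale $A$, and let $I_A=\{i\le r:A_i=A\}$. When $A/2<t^\alpha\le A$,

$$\mathbb P(S_r>t)\ge1-\prod_{i\in I_A}(1-q_i/e)\gtrsim\sum_{i\in I_A}q_i,$$

because the last sum is at most 17. Integrate over these disjoint time intervals and use Lemma D.4(ii):

$$J(S_r)\gtrsim\sum_A\Big(\sum_{i\in I_A}\min\{\ell_i,4^{-M}a_i\}^2\Big)^{1/2}.\tag{10}$$

Let $b\le r$ be the largest index with $\ell_b>4^{-M}a_b$, or $b=0$ if there is none. If $b>0$, its term in (10) and Lemma D.2 give

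$$J(S_r)\gtrsim4^{-M}a_b\gtrsim(\ell_1+\dots+\ell_b)/\Gamma.$$

For $i>b$, the minimum in (10) equals $\ell_i$. Since $|I_A|\le3\Gamma^2$, Cauchy–Schwarz within each scale gives

$$J(S_r)\gtrsim(\ell_{b+1}+\dots+\ell_r)/\Gamma.$$

Adding the two estimates proves the lemma. ∎

*Proof of Theorem 1.* Every edge joins $x_{j-1}$ to $x_j$ for some segment. Lemma D.4(iii) and the triangle inequality therefore give $D\lesssim d$.

For the reverse bound, fix $x\ne y$. The segments on the route of $x$ that are not on the route of $y$ are its first $r$ segments, for some $r\geq0$. Let $x'$ be the base of the $r$-th segment and put $S=S_r$. If $r=0$, put $x'=x$ and $S=0$.

The process from $y$ never visits the traps of these segments, so $H_t(x,y)\ge\mathbb P(S>t)^{1/2}$. Hence $D(x,y)\ge J(S)$. Lemmas D.5 and D.3 imply

$$d(x,x')\lesssim\Gamma D(x,y),\qquad D(x,x')\lesssim D(x,y).$$

Define $y'$ symmetrically. It satisfies the same estimates. The vertices $x',y'$ lie in a common segment or both equal $o$. Lemma D.4(iii) gives

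$$d(x',y')\lesssim2^MD(x',y')\le2^M\big(D(x',x)+D(x,y)+D(y,y')\big)\lesssim\Gamma D(x,y).$$

Summing the three lengths yields $d(x,y)\lesssim\Gamma D(x,y)$. By Lemmas A.1 and D.1, the output of Algorithm 1 has distortion $O(\Gamma)$.

The matching lower bound is Proposition 2 with $h=\lfloor\log_2(n+1)\rfloor-1$. ∎

## E Uniform Recovery of Snowflakes – Proof of Theorem 2

Let $\mathcal T$ be unweighted and rooted. The *height* of a vertex is its maximal distance to a descendant, so leaves have height 0. For each non-leaf vertex, mark one child of maximal height.

Let $Q$ move to the parent at rate 1 and to the marked child at rate 1, whenever these vertices exist. This chain is a limit of diffusions, obtained by letting the rates to unmarked children tend to zero.

### E.1 Regularity in Time

**Lemma E.1.** *For every vertex $x$ and $t>0$, $\|\partial_tp_t^x\|_1\lesssim1/t$.*

*Proof.* We first show that $\|G_\lambda\|\lesssim1/|\lambda|$ for $\operatorname{Re}\lambda>0$. Since $\|Q\|\le4$, a Neumann series handles $|\lambda|\ge8$.

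Assume $|\lambda|\le8$, and put $\delta=|\lambda|^{1/2}$. Let $\zeta$ be the solution of $\zeta+\zeta^{-1}=2+\lambda$ with $|\zeta|<1$. Then, for an absolute constant $c>0$,

$$|1-\zeta|\le\delta,\qquad|\zeta|\le e^{-c\delta}.\tag{11}$$

The first bound follows from $(1-\zeta)^2=\lambda\zeta$. Near zero, the second follows from $\zeta=1-\sqrt\lambda+O(\lambda)$ and $\operatorname{Re}\sqrt\lambda\ge\delta/\sqrt2$. Away from zero, it follows by compactness, since a root of modulus 1 occurs only for $\lambda\in[-4,0]$.

From a non-root vertex of height $j$, the chain stays on the line of marked descendants until it reaches the parent. Let $F_j$ be the Laplace transform of this time. We have $|F_j|\le1$, $F_0=(1+\lambda)^{-1}$ and $F_j=(2+\lambda-F_{j-1})^{-1}$. By induction,

$$F_j=\zeta\,\frac{1+\zeta^{2j+1}}{1+\zeta^{2j+3}}=\zeta\Big(1+\frac{\zeta^{2j+1}(1-\zeta^2)}{1+\zeta^{2j+3}}\Big).\tag{12}$$

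For $j\ge C/\delta$, with $C$ a large absolute constant, we have $|\zeta|^{2j+1}\le\min\{\frac12,\frac c8\}$. Then (11) and (12) give

$$|F_j|\le e^{-c\delta}(1+c\delta/2)\le e^{-c\delta/2}.$$

Consequently, any product of $k$ factors $F_j$ with distinct indices has modulus $O(e^{-c\delta k/2})$.

On the descending line from a vertex of height $j$, the chain killed at the parent has a symmetric generator and exits at rate 1. Its resolvent entry from the top to the vertex of height $b$ therefore equals the Laplace transform of the exit time from that vertex, namely $F_bF_{b+1}\cdots F_j$.

Let $j_0<\dots<j_r$ be the heights along the geodesic from $x$ to $o$. Decomposing at the successive hitting times of these vertices gives

$$\|G_\lambda(x,\cdot)\|_1\le\sum_{i<r}|F_{j_0}\cdots F_{j_{i-1}}|\sum_{b\le j_i}|F_b\cdots F_{j_i}|+\|G_\lambda(o,\cdot)\|_1.$$

By the product bound, the double sum is $O(\delta^{-2})$. From $o$, the chain is a reflected walk on a path, obtained by folding the walk on $\mathbb Z$. The latter has resolvent kernel $\zeta^{|k|+1}/(1-\zeta^2)$, so

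$$\|G_\lambda(o,\cdot)\|_1\le2(1-|\zeta|)^{-2}\lesssim\delta^{-2}.$$

Thus $\|G_\lambda\|\le R/|\lambda|$ in the right half-plane, for an absolute constant $R\ge1$. A Neumann series extends this, with constant $2R$, to $|\arg\lambda|\le\frac\pi2+\frac1{4R}$. Lemma A.3 and Cauchy's estimate complete the proof. ∎

### E.2 Separation and Merging of Densities

**Lemma E.2.** *Let $r=d(x,y)\geq1$. Then $\|p_t^x-p_t^y\|_1\lesssim r/\sqrt t$ for all $t>0$, and $\|p_t^x-p_t^y\|_1\ge1$ for $t\le r^2/512$.*

*Proof.* For the upper bound, it suffices to treat the case where $y$ is the parent of $x$. Let $j$ be the height of $x$, and let $\sigma$ be the hitting time of $y$. Use the $\ell_1$ version of (3) and Lemma E.1. With $\lambda=1/t$,

$$\|p_t^x-p_t^y\|_1\lesssim\mathbb E\min\{1,\sigma/t\}\le2(1-F_j)\le2(1-\zeta)\le2/\sqrt t.$$

Here $F_j\ge\zeta$ follows from (12), since $0<\zeta<1$.

For the lower bound, drive the chain $X$ from $x$ by a walk $W$ on $\mathbb Z$, started at 0, with rate 1 in each direction. A step $-1$ moves $X$ to the parent and a step $+1$ moves it to the marked child. Impossible moves are suppressed. Put $W^*=\max_{u\le t}|W_u|$.

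Depth plus height never decreases along $X$, so every leaf it visits is at least as deep as $x$. Let $z$ be the highest vertex visited by time $t$. It is an ancestor of both $x$ and $X_t$, possibly equal to either.

No step $+1$ is suppressed while the depth of $X$ is less than that of $x$, so $d(x,z)\le2W^*$. No step $-1$ is suppressed after the last visit to $z$, so $d(z,X_t)\le2W^*$. Kolmogorov's inequality gives

$$\mathbb P\big(d(x,X_t)\ge r/2\big)\le\mathbb P(W^*\ge r/8)\le128t/r^2.$$

For $t\le r^2/512$, each of $p_t^x$ and $p_t^y$ thus gives mass at least $\frac34$ to the open ball of radius $r/2$ about its starting point. These balls are disjoint, which proves the claim. ∎

*Proof of Theorem 2.* Take $\tau=\Delta^2$ and $r=d(x,y)\ge1$. Lemma E.2 gives

$$r^{2\alpha}\lesssim D_\tau(x,y)\lesssim r^{2\alpha}+r^{1/2}\int_{r^2}^{\Delta^2}t^{\alpha-5/4}\,dt.$$

The last term is $O(r^{2\alpha})$ for $\alpha<\frac14$, is $O(r^{1/2}\log(2\Delta))$ for $\alpha=\frac14$, and is $O(r^{1/2}\Delta^{2\alpha-1/2})$ for $\alpha>\frac14$. In the last case, $r^{1/2}\le r^{2\alpha}$. Lemma A.1 and the limiting argument following it give the three upper bounds. The converse follows from Proposition 2. ∎

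With the $\ell_1$ distance in place of $H$, the last term becomes $r\int_{r^2}^{\Delta^2}t^{\alpha-3/2}dt$. This is $O(r^{2\alpha})$ for every $\alpha<\frac12$, which proves the first remark in Section 5.
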